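# Optimal Rates for Convex Solution Paths and Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradient evaluations are needed to minimize every weighted combination of $k$ convex learning objectives. Regularization paths and Pareto fronts are instances of this problem. It is well known that $O(\epsilon^{-(k-1)/2})$ models cover all weightings to accuracy $\epsilon$, and that fitting one model takes $\Theta(\epsilon^{-2})$ stochastic gradients. To our knowledge, it was open whether these two costs must multiply.

We show that for $O(1)$-smooth losses and any fixed $k$, the optimal complexity is $\tilde\Theta(\epsilon^{-2}+\epsilon^{-(k+1)/2})$. The entire front of two objectives costs only a constant factor more than one model, and that of three objectives only a polylogarithmic factor more. From four objectives on, a polynomial overhead is unavoidable. More generally, we determine the dimension-free complexity up to logarithmic factors for every sample size and every smoothness above the natural scale, including exact gradients and non-smooth losses. The algorithm combines a smooth reparametrization of the front with gradient differences accumulated along a tree. The lower bounds hold for all randomized algorithms.

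## 1 Introduction

Learning problems often come with weights that are not known in advance, such as regularization strengths or the priorities of several tasks. Path-following methods for the Lasso and the SVM [EHJT04, HRTZ04] suggested that the solutions for all weights can be computed for roughly the cost of one. For exact paths this fails, since they can have exponentially many pieces [GJM12, MY12]. For approximate paths, the number of pieces is well understood [MY12, GMLS12], but the total work is not. Nearby problems might share most of their computation, or each might have to be solved afresh. We determine how much can be shared in the first-order oracle model.

**Problem definition:** Fix $k\ge2$ and let $p=k-1$. Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with diameter at most $R$. The objectives are
$$F_i(x)=\mathbb E_{z\sim\mathcal D}[f_i(x,z)]+\psi_i(x),\qquad i=1,\dots,k.$$
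Each $f_i(\cdot,z)$ is convex and $L$-smooth on $\mathbb R^d$, with gradient norm at most $G$ on $\mathcal C$. We assume $L\ge G/R$ and allow $L=\infty$, in which case $\nabla$ is a fixed choice of subgradient. The regularizers $\psi_i:\mathcal C\to[0,GR]$ are known, continuous and convex, and need not be smooth.

A *query* $(x,z)$ with $x\in\mathcal C$ returns $f_i(x,z)$ and $\nabla f_i(x,z)$ for all $i$. In the finite-sum setting, $\mathcal D$ is uniform on $n$ examples that can be addressed by index, so $n=1$ means exact gradients. In the stochastic setting, written $n=\infty$, the algorithm draws examples from $\mathcal D$ and may query any example it has drawn.

Let $\Lambda\subset\mathbb R^k$ be the probability simplex and $F_\lambda=\sum_i\lambda_iF_i$. An *$\epsilon$-path* is a map $x(\cdot):\Lambda\to\mathcal C$ that can be evaluated without further queries and satisfies
$$F_\lambda(x(\lambda))-\min_{\mathcal C}F_\lambda\le\epsilon\qquad\text{for all }\lambda\in\Lambda .$$
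The goal is to output one with probability at least $2/3$. Our paths have finite range. By the minimax theorem, the convex hull of this range contains, for every $x\in\mathcal C$, a point $x'$ with $F_i(x')\le F_i(x)+\epsilon$ for all $i$. It therefore approximates the whole Pareto front.

Hidden constants may depend on $k$ but never on $d$. A tilde hides powers of $\log(GR/\epsilon)$.

**Our result:** Let $N=(GR/\epsilon)^2$ and $\kappa=LR^2/\epsilon$, and define
$$Q=\Big(\frac{GR}{\epsilon}\Big)^{(k-1)/2}\cdot\begin{cases}\min\{N,\ \sqrt{N\kappa},\ \sqrt{n\kappa}\}&\text{if }k=2,\\[2pt]\min\{N,\ \kappa,\ \sqrt{n\kappa}\}&\text{if }k\ge3.\end{cases}$$

1. **Upper bound:** *In every dimension, $\tilde O(Q)$ queries suffice to compute an $\epsilon$-path.*
2. **Lower bound:** *In dimension polynomial in $GR/\epsilon$, every randomized algorithm needs $\Omega(Q)$ queries.* This holds even when only one objective is unknown and the others are known affine functions.

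The best general bound we know of from earlier work discretizes the front into $(GR/\epsilon)^{(k-1)/2}$ problems and solves each with SGD or an accelerated finite-sum method [All17]. Each problem then costs $\tilde O(\min\{N,n+\sqrt{n\kappa}\})$ queries. Table 1 compares the bounds.

| Setting | One model | Discretization | Optimal (this work) |
|---|---|---|---|
| Stochastic, $k=2$ | $\epsilon^{-2}$ | $\epsilon^{-5/2}$ | $\epsilon^{-2}$ |
| Stochastic, $k=3$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ |
| Stochastic, $k\ge4$ | $\epsilon^{-2}$ | $\epsilon^{-(k+3)/2}$ | $\epsilon^{-(k+1)/2}$ |
| $\epsilon^{-1}\le n\le\epsilon^{-2}$, $k=2$ | $n$ | $n/\sqrt\epsilon$ | $\sqrt n/\epsilon$ |
| Exact gradients | $\epsilon^{-1/2}$ | $\epsilon^{-k/2}$ | $\epsilon^{-k/2}$ |
| Non-smooth, any $n$ | $\epsilon^{-2}$ | $\epsilon^{-(k+3)/2}$ | $\epsilon^{-(k+3)/2}$ |

*Table 1: Query complexity up to logarithmic factors. Here $G=R=1$, and $L=1$ except in the last row.*

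For example, the case $k=3$ covers a smooth loss with both elastic-net penalties, scaled to be bounded on $\mathcal C$. The last two rows show that with exact gradients, or without smoothness, no warm-start strategy improves the worst-case exponent.

**Our algorithm:** Changing $\lambda$ by $\delta$ can make an optimal model $\Theta(\delta)$-suboptimal. We index the front by a different parameter $w$, for which the loss is only $O(\delta^2)$, and refine a dyadic grid in $w$ from coarse to fine. Each node inherits a model and a precise gradient estimate from its parent. It improves the model by a constant factor, then updates the estimate by sampling a gradient difference.

**Our analysis:** For smooth convex losses, the gradient difference between two $O(\delta^2)$-optimal models has variance $O(L\delta^2)$. The samples needed per node therefore fall by a factor of four per level, while the number of nodes grows by $2^{k-1}$. The two effects balance at $k=3$. For the lower bound, we hide an independent problem in each cell of a grid of weights and show that one query makes progress on only $O(1)$ of them.

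**Comparison to relevant prior work:** For one parameter, [GMLS12] show that $\Theta(\epsilon^{-1/2})$ pieces are necessary and sufficient, and [MY12] give this upper bound for the Lasso. Refined grid sizes are studied in [NLFST19], and several parameters in [BGL15]. The exponent $(k-1)/2$ goes back to the approximation of convex bodies by polytopes [Dud74, BI75]. These results count models or solver calls, whereas we count gradients.

The works closest to our question are [LG23] and [DGG25]. They reduce the total cost by using differential equations and basis expansions, respectively. Their improvements rely on strong convexity and additional regularity of the problem or the path, which we do not assume.

**Other related work:** Several of our ingredients are known. The variance inequality is the one behind SVRG [JZ13, XZ14], and summing gradient differences recursively is due to [NLST17]. Such differences have been combined with binary trees over time in private optimization [AFKT21, ZTC22, CGT24]. In particular, [CGT24] bound the excess risk and the size of the differences in one joint induction, as we do. Balancing grid size against variance across levels is Heinrich's multilevel method for parametric integrals [Hei98]. Our parameter $w$ is a form of Minty's parametrization [Min62]. The lower bound builds on the max-type functions of [NY83], smoothed as in [GN15] and randomized as in [WS16]. Our additions are the use of the reparametrization to make multilevel estimation work without strong convexity, and the direct-sum argument over weights.

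**Future directions:**

(a) Our bounds match only up to logarithms. Is a logarithmic overhead necessary at $k=3$?

(b) The lower bound needs high dimension. What is the complexity for small $d$?

(c) Our algorithm evaluates an example at up to three points. What is possible with one query per example?

### 1.1 Our Contribution

1. **An algorithm for the whole front** (Section 3 and Theorem 5.1). For two objectives and $L=O(G/R)$, it uses $O((GR/\epsilon)^2)$ queries with no logarithmic loss. Together with a simpler method for small $n$, it achieves $\tilde O(Q)$ in all regimes (Corollary 5.7).
2. **A matching lower bound** (Theorem 6.1). A single family of instances gives $\Omega(Q)$ for all $k$, $n$ and $L$.

## 2 Background on Stochastic Optimization

### 2.1 Smooth convex losses

By scaling and translation, we take $G=R=1$ and $0\in\mathcal C$. Then $L\ge1$, $N=\epsilon^{-2}$ and $\kappa=L/\epsilon$. We assume $\epsilon\le1$.

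For the upper bounds, we replace $f_i(x,z)$ by $f_i(x,z)-f_i(0,z)$. This costs one extra query per example and changes each $F_\lambda$ by a constant. Then $|f_i|\le1$ and $F_i\in[-1,2]$ on $\mathcal C$. Let $\Phi_i=\mathbb E f_i(\cdot,z)$. We write $f,\Phi,\psi,F$ for the $\mathbb R^k$-valued maps, and use a subscript $\lambda$ for weighted sums.

Fix a slack $s\in(0,1]$ and let $\bar L=\min\{L,2/s\}\ge1$. For $\lambda\in\Lambda$, points $x,x'\in\mathcal C$, and a minimizer $x^*$ of $F_\lambda$ over $\mathcal C$,
$$\Phi_\lambda(x')\le\Phi_\lambda(x)+\langle\nabla\Phi_\lambda(x),x'-x\rangle+\tfrac{\bar L}2\|x'-x\|^2+s,\tag{1}$$
$$\mathbb E\|\nabla f_\lambda(x,z)-\nabla f_\lambda(x^*,z)\|^2\le2\bar L\,\big(F_\lambda(x)-F_\lambda(x^*)+s\big).\tag{2}$$
If $\bar L=L$, then (1) is smoothness. For (2), co-coercivity bounds the left side by $2L[\Phi_\lambda(x)-\Phi_\lambda(x^*)-\langle\nabla\Phi_\lambda(x^*),x-x^*\rangle]$, and optimality of $x^*$ bounds the bracket by $F_\lambda(x)-F_\lambda(x^*)$. If $\bar L=2/s$, both follow from the gradient bound, since $2\|x'-x\|\le\|x'-x\|^2/s+s$ and $2\bar Ls=4$. This treatment of non-smoothness follows [DGN14].

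### 2.2 Mean estimation

Let $X(z)$ be a random vector with $\mathbb E\|X\|^2\le V$. The geometric median of means [Min15] uses $O((1+V/r^2)\log(2/\gamma))$ samples and is within distance $r$ of $\mathbb EX$ with probability at least $1-\gamma$, in any dimension. We denote this estimate by $\mathrm{Mean}(X;V,r,\gamma)$. If it would use more than $n$ samples, we compute the exact mean instead.

### 2.3 Finite sums

Consider an average of $n$ convex $L$-smooth functions plus a known $\mu$-strongly convex term. Katyusha [All17] reduces the expected error from $O(1)$ to $\epsilon'$ with $O((n+\sqrt{nL/\mu})\log(2/\epsilon'))$ component gradients. All of them are evaluated in the domain of the known term.

## 3 Our Algorithm

Let $\Pi$ be Euclidean projection onto $\Lambda$, and let
$$h(y)=\max_{\lambda\in\Lambda}\Big\{\langle\lambda,y\rangle-\tfrac12\|\lambda\|^2\Big\}.$$
The maximizer is $\nabla h(y)=\Pi(y)$, so $h$ is convex and $1$-smooth. For an *offset* $w\in\mathbb R^k$, define
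$$H_w(x,\lambda)=F_\lambda(x)+\langle\lambda,w\rangle-\tfrac12\|\lambda\|^2,\qquad P_w(x)=\max_{\lambda\in\Lambda}H_w(x,\lambda)=h(F(x)+w).$$
Let $P^*(w)=\min_{\mathcal C}P_w$ and $\mathrm{gap}_w(x)=P_w(x)-P^*(w)$.

We need precise gradients to optimize, and precise values to choose among models. We track both through the slope and intercept of a tangent plane:
$$A(x,\lambda;z)=\big(\nabla f_\lambda(x,z),\ f_\lambda(x,z)-\langle\nabla f_\lambda(x,z),x\rangle\big)\in\mathbb R^{d+1}.$$
On $\mathcal C\times\Lambda$ we have $\|A\|^2\le5$ and $\langle\mathbb EA(x,\lambda;z),(x,1)\rangle=\Phi_\lambda(x)$.

Let $\mathcal W=[-4,4]^p\times\{0\}$. Level $j$ of our tree consists of the centers of the $2^{pj}$ dyadic subcubes of $\mathcal W$. Put $\delta_j=4\sqrt k\,2^{-j}$. Every point of $\mathcal W$ is within $\delta_j$ of a level-$j$ node, and every non-root node at level $j$ is within $\delta_j$ of its parent. Let $J$ be the least integer with $\delta_J^2\le\epsilon/3$, and set
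$$s=\delta_J^2/10,\qquad r_j=\frac{s}{2(j+1)^2},\qquad\gamma_j=\frac{2^{-kj}}{18}.$$
The constants $C_A,C_1,C_2$ below depend only on $k$ and are fixed in Section 5.

> **Algorithm 1: Tree-Path**
>
> For $j=0,\dots,J$, and each level-$j$ node $w$ with parent $w^-$:
>
> 1. If $j=0$, set $x_w=0$. Otherwise let $\hat g$ be the first $d$ coordinates of $\hat A_{w^-}$, and set $x_w=\mathrm{Refine}(w,x_{w^-},\lambda_{w^-},\hat g,\delta_j,\gamma_j)$.
> 2. Set $y_w=\psi(x_w)+\mathrm{Mean}(f(x_w,z);k,\delta_j,\gamma_j)$ and $\lambda_w=\Pi(y_w+w)$.
> 3. Set $\hat A_w=\hat A_{w^-}+\mathrm{Mean}\big(A(x_w,\lambda_w;z)-A(x_{w^-},\lambda_{w^-};z);\ C_A\min\{1,\bar L\delta_j^2\},\ r_j,\ \gamma_j\big)$. At the root, the terms involving $w^-$ are zero.
>
> For each leaf $w$, set $\hat P_w=\langle\hat A_w,(x_w,1)\rangle+\psi_{\lambda_w}(x_w)+\langle\lambda_w,w\rangle-\frac12\|\lambda_w\|^2$.
>
> **Output:** the map $x(\lambda)=x_w$, where $w$ is a leaf minimizing $\hat P_w-\langle\lambda,w\rangle$.

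> **Algorithm 2:** $\mathrm{Refine}(w,a,\nu,\hat g,\delta,\gamma)$
>
> Set $\eta=1/(300C_1\bar L)$, $T=\lceil C_2\bar L\delta^{-2}\ln(2/\gamma)\rceil$ and $\Lambda'=\{\lambda\in\Lambda:\|\lambda-\nu\|\le8\delta\}$. Start from $x_0=a$ and $\lambda_1=\nu$. For $t=1,\dots,T$, draw fresh $z_t,z_t'\sim\mathcal D$ and set:
>
> 1. $v_t=\nabla f_{\lambda_t}(x_{t-1},z_t)-\nabla f_\nu(a,z_t)+\hat g$.
> 2. $x_t=\arg\min_{x\in\mathcal C}\{\langle v_t,x\rangle+\psi_{\lambda_t}(x)+\frac1{2\eta}\|x-x_{t-1}\|^2\}$.
> 3. $\lambda_{t+1}=\Pi_{\Lambda'}\big(\lambda_t+\frac{\delta}{\sqrt T}(f(x_t,z_t')+\psi(x_t)+w-\lambda_t)\big)$.
>
> **Output:** $\bar x=\frac1T\sum_{t=1}^Tx_t$.

In the stochastic setting, each example is queried at most three times and then discarded.

## 4 Overview of Analysis of Algorithm 1

**Theorem 4.1** (Simplified version of Theorems 5.1 and 6.1). *For $L=O(1)$ and $n=\infty$, the dimension-free complexity of computing an $\epsilon$-path is $\Theta(\epsilon^{-2})$ if $k=2$, and $\tilde\Theta(\epsilon^{-(k+1)/2})$ if $k\ge3$.*

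**Interpretation of Theorem 4.1:** At scale $\delta$ there are about $\delta^{-p}$ nodes. Up to logarithms, each spends $\delta^{-2}$ queries on its model and $\delta^2/\epsilon^2$ on its gradient difference. The second term dominates for $\delta\ge\sqrt\epsilon$, so the level costs $\delta^{2-p}/\epsilon^2$. The root dominates when $p=1$, all levels contribute equally when $p=2$, and the leaves dominate when $p\ge3$.

**Why we change the parameter:** Take $F_1(x)=x$ and $F_2(x)=-x$ on $[0,1]$. Every point is optimal for equal weights, but a change of $\delta$ in the weights makes an endpoint $\Theta(\delta)$-suboptimal. The cause is a kink in the concave function $\lambda\mapsto\min F_\lambda$. In contrast, $w\mapsto\mathrm{gap}_w(x)$ is nonnegative and is a smooth function minus a convex one. This forces its square root to be Lipschitz.

**Proof overview:** We induct down the tree on two statements: each model is accurate for its scale, and each tangent plane is accurate to $O(\epsilon)$. The parent's model and plane let Refine find the child's model cheaply. The two models then have a small gradient difference, which makes the child's plane cheap to estimate.

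## 5 Accuracy and Query Analysis

### 5.1 Analysis of the tree

**Theorem 5.1.** *Algorithm 1 outputs an $\epsilon$-path with probability at least $2/3$. With $\bar n=\min\{n,N\}$ and $\bar\kappa=\min\{\kappa,N\}$, its number of queries is*
$$O\big(\epsilon^{-p/2}\log^6(2/\epsilon)\big)\cdot\begin{cases}\bar\kappa+\sqrt{\bar n\bar\kappa}&\text{if }k=2,\\ \bar\kappa&\text{if }k\ge3.\end{cases}$$
*If $k=2$ and $L=O(1)$, the number of queries is also $O(\epsilon^{-2})$.*

Call $(x,\lambda)\in\mathcal C\times\Lambda$ *$\delta$-good for $w$* if
$$\mathrm{gap}_w(x)\le\delta^2/2\qquad\text{and}\qquad\|\lambda-\Pi(F(x)+w)\|\le\delta.$$
For fixed $w$, let $(x^*,\lambda^*)$ be a saddle point of $H_w$, which exists by the minimax theorem. Define
$$D(x)=F_{\lambda^*}(x)-F_{\lambda^*}(x^*)=H_w(x,\lambda^*)-P^*(w)\ge0.$$
We use four lemmas, proved in Section 5.2.

**Lemma 5.2** (Moving the offset). *A pair that is $\delta$-good for $w$ is $(\delta+\|w-w'\|)$-good for $w'$.*

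**Lemma 5.3** (Bounding differences). *For all $(x,\lambda)\in\mathcal C\times\Lambda$,*
$$\mathbb E\|A(x,\lambda;z)-A(x^*,\lambda^*;z)\|^2\le10k\|\lambda-\lambda^*\|^2+8\bar L(D(x)+s).\tag{3}$$
*A $\delta$-good pair satisfies $D(x)\le\delta^2/2$ and $\|\lambda-\lambda^*\|\le2\delta$. Moreover, there is $C_A\ge20$ such that, if $\delta^2\ge s$, any two $3\delta$-good pairs for $w$ satisfy*
$$\mathbb E\|A(x,\lambda;z)-A(x',\lambda';z)\|^2\le C_A\min\{1,\bar L\delta^2\}.$$

**Lemma 5.4** (Refinement). *Suppose $w\in\mathcal W$, the pair $(a,\nu)$ is $3\delta$-good for $w$, and $\|\hat g-\nabla\Phi_\nu(a)\|\le s\le\delta^2/10$. Then Algorithm 2 returns $\bar x$ with $\mathrm{gap}_w(\bar x)\le\delta^2/2$ with probability at least $1-\gamma$.*

**Lemma 5.5** (Selection). *If every leaf satisfies $\mathrm{gap}_w(x_w)\le\delta_J^2/2$ and $|\hat P_w-P_w(x_w)|\le\delta_J^2$, the output is a $3\delta_J^2$-path.*

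*Proof of Theorem 5.1.*

**Accuracy:** We claim that every level-$j$ node satisfies
$$\mathrm{gap}_w(x_w)\le\frac{\delta_j^2}2,\qquad\|y_w-F(x_w)\|\le\delta_j,\qquad\|\hat A_w-\mathbb EA(x_w,\lambda_w;z)\|\le\sum_{i\le j}r_i.\tag{4}$$
The sum is less than $s$. Since $\Pi$ is non-expansive, the first two conditions make $(x_w,\lambda_w)$ $\delta_j$-good for $w$.

At the root, $\mathrm{gap}_w(0)\le3\le\delta_0^2/2$, because $h$ is $1$-Lipschitz in $\ell_\infty$. The other two conditions hold if the two mean estimates succeed.

Now suppose (4) holds at $w^-$. Since $\delta_{j-1}=2\delta_j$, Lemma 5.2 shows that the parent's pair is $3\delta_j$-good for $w$. Lemma 5.4 gives the first condition, and Step 2 gives the second. Both pairs are then $3\delta_j$-good for $w$, so Lemma 5.3 justifies the second-moment bound in Step 3. This gives the third condition.

Each call uses fresh samples and fails with conditional probability at most $\gamma_j$. The total failure probability is at most $\sum_j3\cdot2^{pj}\gamma_j\le1/3$.

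At a leaf, $\lambda_w=\nabla h(y_w+w)$, and so
$$H_w(x_w,\lambda_w)=h(y_w+w)+\langle\nabla h(y_w+w),F(x_w)-y_w\rangle .$$
By smoothness of $h$, this is within $\delta_J^2/2$ of $P_w(x_w)$. By (4), it is within $\sqrt2s$ of $\hat P_w$. Thus Lemma 5.5 applies, and $3\delta_J^2\le\epsilon$.

**Query count:** We have $4^J=\Theta(1/\epsilon)$, $s=\Theta(\epsilon)$, $\bar L=\Theta(\epsilon\bar\kappa)$ and $\log(2/\gamma_j)=O(j+1)$. Up to constants, Steps 1 and 2 cost
$$\sum_{j\le J}2^{pj}(j+1)\bar L4^j=O(J\epsilon^{-p/2}\bar\kappa),\tag{5}$$
and Step 3 costs
$$\sum_{j\le J}(j+1)^5\,2^{pj}\min\{\bar n,\ N\bar L4^{-j}\}.\tag{6}$$
If $p\ge2$, then $2^{pj}N\bar L4^{-j}$ is largest at $j=J$, where it is $O(\epsilon^{-p/2}\bar\kappa)$. If $p=1$, bounding the minimum by the geometric mean gives
$$2^j\min\{\bar n,N\bar L4^{-j}\}\le\sqrt{\bar nN\bar L}=O\big(\sqrt{\bar n\bar\kappa/\epsilon}\big).$$
This proves the general bounds. If $p=1$ and $L=O(1)$, then (5) is $O(J\epsilon^{-3/2})$ and (6) is $O(N)\sum_j(j+1)^52^{-j}$. Both are $O(N)$. ∎

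### 5.2 Proofs of the lemmas

*Proof of Lemma 5.2.* The function $P_w(x)$ is a maximum of functions that are jointly convex in $(x,w)$. Hence $P^*$ is convex, and it is finite on $\mathbb R^k$. Take $u\in\partial P^*(w)$ and let $m=\nabla h(F(x)+w)-u$. Smoothness of $h$ gives, for every $v\in\mathbb R^k$,
$$0\le\mathrm{gap}_{w+v}(x)\le\mathrm{gap}_w(x)+\langle m,v\rangle+\tfrac12\|v\|^2.$$
Choosing $v=-m$ shows $\|m\|^2\le2\,\mathrm{gap}_w(x)\le\delta^2$. Choosing $v=w'-w$ then gives $\mathrm{gap}_{w'}(x)\le\frac12(\delta+\|w'-w\|)^2$. The condition on $\lambda$ follows because $\Pi$ is non-expansive. ∎

*Proof of Lemma 5.3.* Since $A$ is linear in $\lambda$,
$$\|A(x,\lambda;z)-A(x,\lambda^*;z)\|^2\le5\|\lambda-\lambda^*\|_1^2\le5k\|\lambda-\lambda^*\|^2.$$
Let $v=\nabla f_{\lambda^*}(x,z)-\nabla f_{\lambda^*}(x^*,z)$. By convexity, the last coordinate of $A(x,\lambda^*;z)-A(x^*,\lambda^*;z)$ lies between $-\langle v,x\rangle$ and $-\langle v,x^*\rangle$. This difference therefore has squared norm at most $2\|v\|^2$. Combining the two bounds with (2) gives (3).

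Next, $H_w(x,\cdot)$ is $1$-strongly concave and is maximized over $\Lambda$ at $\Pi(F(x)+w)$. Therefore
$$\mathrm{gap}_w(x)\ge D(x)+\tfrac12\|\Pi(F(x)+w)-\lambda^*\|^2,$$
which gives the claims about a good pair. For two $3\delta$-good pairs, applying (3) to each bounds the second moment of the difference by $O(\bar L\delta^2)$. It is also at most $20$, since $\|A\|^2\le5$. ∎

*Proof of Lemma 5.4.* Write $H=H_w$, $P^*=P^*(w)$ and $\ell=\ln(2/\gamma)$. By Lemma 5.3, $D(a)\le5\delta^2$ and $\|\nu-\lambda^*\|\le6\delta$. Hence $\lambda^*\in\Lambda'$, and $\|\lambda_t-\lambda^*\|\le14\delta$ for all $t$.

**The model updates:** Write $v_t=\nabla\Phi_{\lambda_t}(x_{t-1})+\xi_t+e$, where $e=\hat g-\nabla\Phi_\nu(a)$. Given the past, $\xi_t$ has mean zero and norm at most $4$. Apply (3) at $(x_{t-1},\lambda_t)$ and at $(a,\nu)$. For a constant $C_1\ge1$, this gives
$$\sigma_t^2:=\mathbb E[\|\xi_t\|^2\mid\text{past}]\le C_1\bar L\,(D(x_{t-1})+\delta^2).\tag{7}$$
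Optimality of $x_t$ in its strongly convex subproblem gives
$$\langle v_t,x_t-x^*\rangle+\psi_{\lambda_t}(x_t)-\psi_{\lambda_t}(x^*)\le\frac{\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2-\|x_t-x_{t-1}\|^2}{2\eta}.$$
By (1) and convexity,
$$\Phi_{\lambda_t}(x_t)-\Phi_{\lambda_t}(x^*)\le\langle\nabla\Phi_{\lambda_t}(x_{t-1}),x_t-x^*\rangle+\tfrac{\bar L}2\|x_t-x_{t-1}\|^2+s.$$
Add these inequalities. Use $\bar L\le1/(2\eta)$, $\|e\|\le s$, and
$$\langle\xi_t,x_{t-1}-x_t\rangle\le\eta\|\xi_t\|^2+\tfrac1{4\eta}\|x_t-x_{t-1}\|^2.$$
With $Y_t=\langle\xi_t,x^*-x_{t-1}\rangle+\eta\|\xi_t\|^2$, the result is
$$H(x_t,\lambda_t)-H(x^*,\lambda_t)\le\frac{\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2}{2\eta}+Y_t+2s.\tag{8}$$
Since $\eta\le1/16$, we have $|Y_t|\le\frac54\|\xi_t\|$ and $\eta|Y_t|\le1$. The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E[\exp(\eta Y_t)\mid\text{past}]\le\exp(3\eta^2\sigma_t^2)$. By Markov's inequality for the resulting supermartingale, with probability at least $1-\gamma/2$,
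$$\sum_tY_t\le3\eta\sum_t\sigma_t^2+\ell/\eta.\tag{9}$$

**The weight updates:** The ascent direction in Step 3 has norm $O(1)$. It equals $\nabla_\lambda H(x_t,\lambda_t)-\zeta_t$, where $\zeta_t=\Phi(x_t)-f(x_t,z_t')$ is a martingale difference with entries in $[-2,2]$. Concavity and the standard regret bound for projected gradient ascent give, for all $\lambda\in\Lambda'$,
$$\sum_t[H(x_t,\lambda)-H(x_t,\lambda_t)]\le O(\delta\sqrt T)+8\delta\Big\|\sum_t\zeta_t\Big\|+\sum_t\langle\zeta_t,\nu-\lambda_t\rangle.\tag{10}$$
The right side does not depend on $\lambda$. Apply Azuma's inequality to the $k$ coordinates of $\sum_t\zeta_t$ and to the last sum. With probability at least $1-\gamma/2$, the right side is $O(\delta\sqrt{T\ell})$.

**Combining the bounds:** Let $\bar D=\frac1T\sum_{t=1}^TD(x_t)$, so that $\frac1T\sum_tD(x_{t-1})\le\bar D+5\delta^2$. Since $H(x^*,\lambda_t)\le P^*$, inequalities (7)–(10) give, for all $\lambda\in\Lambda'$,
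$$\frac1T\sum_tH(x_t,\lambda)-P^*\le\frac{1/2+\ell}{\eta T}+O\Big(\delta\sqrt{\ell/T}\Big)+2s+\frac{\bar D+6\delta^2}{100}.$$
Choose $C_2$ so that the first two terms sum to at most $\delta^2/10$. The right side is then at most $0.36\,\delta^2+\bar D/100$. At $\lambda=\lambda^*$ the left side equals $\bar D$, so $\bar D\le\delta^2$. Substituting back and using convexity,
$$\max_{\lambda\in\Lambda'}H(\bar x,\lambda)\le P^*+\delta^2/2.$$
Let $\hat\lambda$ attain this maximum. Strong concavity and $H(\bar x,\lambda^*)\ge P^*$ give $\|\hat\lambda-\lambda^*\|\le\delta$. Hence $\|\hat\lambda-\nu\|\le7\delta$, and the ball constraint in $\Lambda'$ is inactive. So $\hat\lambda$ maximizes $H(\bar x,\cdot)$ over all of $\Lambda$, and $P_w(\bar x)\le P^*+\delta^2/2$. ∎

*Proof of Lemma 5.5.* Fix $\lambda$, and let $x^\circ$ minimize $F_\lambda$. Let $w^\circ$ be $\lambda-F(x^\circ)$, shifted along the all-ones vector so that its last coordinate is zero. Then $w^\circ\in\mathcal W$ and $\nabla h(F(x^\circ)+w^\circ)=\lambda$. Choose a leaf $w$ within $\delta_J$ of $w^\circ$. Smoothness of $h$ gives
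$$P^*(w)\le h(F(x^\circ)+w)\le F_\lambda(x^\circ)+\langle\lambda,w\rangle-\tfrac12\|\lambda\|^2+\tfrac12\delta_J^2.$$
If $\hat w$ is the leaf selected for $\lambda$, then
$$\begin{aligned}F_\lambda(x_{\hat w})-\tfrac12\|\lambda\|^2&\le P_{\hat w}(x_{\hat w})-\langle\lambda,\hat w\rangle\\&\le P_w(x_w)-\langle\lambda,w\rangle+2\delta_J^2\\&\le F_\lambda(x^\circ)-\tfrac12\|\lambda\|^2+3\delta_J^2.\qquad∎\end{aligned}$$

### 5.3 Finite sums with few examples

For small $n$, it suffices to solve the leaves separately by standard methods.

**Theorem 5.6.** *For finite $n$ and $L$, an $\epsilon$-path can be computed with probability at least $2/3$ using $\tilde O(\epsilon^{-p/2}(n+\sqrt{n\kappa}))$ queries.*

*Proof.* Let $\epsilon'$ be a small constant multiple of $\delta_J^2$. For any $\lambda$, run Katyusha on $F_\lambda+\frac{\epsilon'}4\|x\|^2$ a total of $O(\log(2/\epsilon))$ times, and keep the best result by exact evaluation. This gives an $\epsilon'$-minimizer of $F_\lambda$ in $\tilde O(n+\sqrt{n\kappa})$ queries. Its failure probability is small enough for a union bound over all the calls below.

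Fix a leaf $w$ and run the center-of-gravity method on $\Lambda$. At the $m$-th centroid $\lambda_m$, compute an $\epsilon'$-minimizer $x_m$ of $F_{\lambda_m}$ and evaluate $F(x_m)$. Discard all $\lambda$ with $\langle\nabla_\lambda H_w(x_m,\lambda_m),\lambda-\lambda_m\rangle\le0$, stopping if nothing remains. Each discarded point satisfies
$$H_w(x_m,\lambda)\le H_w(x_m,\lambda_m)\le P^*(w)+\epsilon'.$$
By Grünbaum's inequality, each cut removes at least a $1/e$ fraction of the remaining $p$-dimensional volume. After $O(\log(2/\epsilon))$ cuts, less than an $(\epsilon')^p$ fraction of $\Lambda$ remains. Every set $(1-\epsilon')\lambda+\epsilon'\Lambda$ then contains a discarded point. Since each $H_w(x_m,\cdot)$ is $O(1)$-Lipschitz,
$$\max_{\lambda\in\Lambda}\min_mH_w(x_m,\lambda)\le P^*(w)+O(\epsilon').$$
By the minimax theorem and convexity, some convex combination $x_w$ of the $x_m$ has $\mathrm{gap}_w(x_w)\le O(\epsilon')\le\delta_J^2/2$. Its coefficients can be computed from the known vectors $F(x_m)$. Evaluate $\hat P_w=P_w(x_w)$ exactly and apply Lemma 5.5. There are $O(\epsilon^{-p/2})$ leaves. ∎

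**Corollary 5.7.** *In all cases, $\tilde O(Q)$ queries suffice.*

*Proof.* If $n\ge\bar\kappa$, then $\bar\kappa\le\sqrt{\bar n\bar\kappa}\le\min\{N,\sqrt{N\kappa},\sqrt{n\kappa}\}$, and Theorem 5.1 gives the claim. If $n<\bar\kappa$, then $Q=\epsilon^{-p/2}\min\{N,\sqrt{n\kappa}\}$ for every $k$, and $n\le\sqrt{n\kappa}$. Theorem 5.1 achieves the first term of this minimum, and Theorem 5.6 achieves the second. ∎

## 6 Lower Bound

**Theorem 6.1.** *Let $G=R=1$, $\epsilon\le1/300$, $L\in[1,\infty]$ and $n\in\mathbb N\cup\{\infty\}$. There is $d_0=\epsilon^{-O(k)}$ such that, for $d\ge d_0$, any randomized algorithm that computes an $\epsilon$-path with probability at least $2/3$ on every instance makes $\Omega(Q)$ queries in the worst case.*

We may assume $L\le\epsilon^{-3}$, since $Q$ does not grow beyond this point. Let $C_0=40000$. The theorem follows from the next lemma.

**Lemma 6.2** (Direct sum over weights). *Let $q\le n$ and $K$ be positive integers with $C_0qK\le N$ and $C_0qK(K-1)\le\kappa$. Under the assumptions above, the number of queries needed is*
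$$\Omega\Big(qK\cdot\big(\epsilon(1+qK/\kappa)\big)^{-p/2}\Big).$$

*Proof of Theorem 6.1.* Let $S=\min\{N,\kappa,\sqrt{n\kappa}\}$. If $S<C_0$, take $q=K=1$. Otherwise take $q=\min\{n,\lfloor S/C_0\rfloor\}$ and $K=\lfloor S/(C_0q)\rfloor$. If $K\ge2$, then $q=n$ and $C_0qK^2\le S^2/n\le\kappa$. So Lemma 6.2 applies in each case, with $qK=\Theta(S)$ and $qK\le\kappa$. It gives $\Omega(\epsilon^{-p/2}S)$. This is $\Omega(Q)$ when $k\ge3$, and also when $k=2$ and $\kappa>\bar n$.

If $k=2$ and $\kappa\le\bar n$, take $K=1$ and $q=\lceil\bar n/(2C_0)\rceil$. This choice is allowed because $N\ge2C_0$. Since $1+q/\kappa\le2\bar n/\kappa$, the lemma gives $\Omega(\sqrt{\bar n\kappa/\epsilon})=\Omega(Q)$. ∎

### 6.1 The hard instance

We build an instance with $G=R=5$ and rule out accuracy $\alpha=25\epsilon$. Replacing each function $f(y)$ by $f(5y)/25$ restores $G=R=1$ and preserves $L$. Set
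$$t=\frac1{\sqrt{qK}},\quad g=\frac{8\alpha}t,\quad\tau=\frac{4g}L,\quad\theta=\frac{\min\{t,\tau\}}8,\quad\rho^2=2g(t+2\tau).$$
The assumptions of Lemma 6.2 give $g\le1$ and $(K-1)\tau\le t/4$. Let $\mathcal G=\rho\mathbb Z^p\cap[0,1/p]^p$ and $M=|\mathcal G|$. Since $\rho^2=16\alpha+16g^2/L$,
$$M\ge(p\rho)^{-p}=\Omega\Big(\big(\epsilon(1+qK/\kappa)\big)^{-p/2}\Big).$$
It therefore suffices to prove that $\Omega(MqK)$ queries are needed.

Write points as $y=(u,x)\in\mathbb R^p\times\mathbb R^{d-p}$, and let $\mathcal C=\{\|u\|\le2,\ \|x\|\le1\}$. Draw uniformly random orthonormal vectors $v_{c,i,r}\in\mathbb R^{d-p}$, for $c\in\mathcal G$, $i\in[q]$ and $r\in[K]$. We call $(v_{c,i,r})_{r\le K}$ a *chain*. Let
$$\ell_c(u)=\langle c,u\rangle-\tfrac12\|c\|^2=\tfrac12\|u\|^2-\tfrac12\|u-c\|^2.$$
Let $\phi_i$ be the maximum, over all $c$ and $r$, of the affine functions
$$\underbrace{\ell_c(u)-g\big(\langle v_{c,i,r},x\rangle+(r-1)\tau\big)}_{\text{links}}\qquad\text{and}\qquad\underbrace{\ell_c(u)-g(t+\tau)}_{\text{floors}}.$$
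The only unknown loss is the Moreau envelope
$$f_k(y,i)=\min_{y'\in\mathbb R^d}\Big\{\phi_i(y')+\tfrac L2\|y'-y\|^2\Big\}.$$
It is convex and $L$-smooth. If $\hat y=(\hat u,\hat x)$ is the minimizer, called the proximal point, then the gradient is $L(y-\hat y)$. This is a convex combination of the slopes of the pieces active at $\hat y$. In particular, it has norm at most $\sqrt2$, and $\|\hat x-x\|\le g/L$.

Set $\psi_k=0$. For $j\le p$, set $f_j=0$ and $\psi_j(y)=2-u_j$. Divide the $n$ examples as evenly as possible among the types $i\in[q]$, so that each type has probability at most $2/q$. For $n=\infty$, use uniform types. We allow the algorithm to query any type directly.

For $c\in\mathcal G$, let $\lambda^c=(c,1)/(1+\|c\|_1)$ and $U_c(y)=F_k(y)-\langle c,u\rangle$. Since $\|c\|_1\le1$, the error of a point for $F_{\lambda^c}$ is at least half its error for $U_c$.

Suppose a prefix of each chain has been *revealed*. A chain is *complete* if all its vectors are revealed. A point $(u,x)\in\mathcal C$ is *blind* if $|\langle v,x\rangle|\le\theta$ for every unrevealed vector $v$.

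### 6.2 Bounding accuracy and progress

**Lemma 6.3** (Accuracy needs complete chains). *If $y$ is blind and at most $q/256$ of the chains of $c$ are complete, then $U_c(y)-\min_{\mathcal C}U_c\ge4\alpha$.*

*Proof.* Let $\beta_c=-\frac12\|c\|^2-(\|c\|^2+g^2)/(2L)$. We first bound the minimum. Take $x^\circ=t\sum_{i,r}v_{c,i,r}$ and $y^\circ=((1+1/L)c,x^\circ)\in\mathcal C$. For type $i$, consider $y'=(c,\ x^\circ+(g/L)v_{c,i,1})$.

At $y'$, the first link of $c$ equals $\frac12\|c\|^2-g(t+g/L)$. The other pieces of $c$ are smaller because $\tau>g/L$. The pieces of any $c'\ne c$ are at most $\frac12\|c\|^2-\rho^2/2$, which is also smaller. Using $y'$ in the definition of the envelope and averaging over types gives
$$U_c(y^\circ)\le\beta_c-gt.$$

On the other hand, the envelope of $\phi_i$ is at least the envelope of each link. With $m_i=\min_r\langle v_{c,i,r},x\rangle$, this gives
$$f_k(y,i)-\langle c,u\rangle\ge\beta_c-gm_i-g(K-1)\tau\ge\beta_c-gm_i-gt/4.$$
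For an incomplete chain, $m_i\le\theta\le t/8$. Let $I$ be the set of types whose chain is complete. By Cauchy–Schwarz, their contribution to $\mathbb E_i[m_i]$ is at most
$$\frac2{qK}\sum_{i\in I}\sum_r|\langle v_{c,i,r},x\rangle|\le\frac{2\sqrt{|I|K}}{qK}\le\frac t8.$$
Hence $U_c(y)\ge\beta_c-gt/2$, and the error is at least $gt/2=4\alpha$. ∎

We now specify what a query $(y,i)$ reveals. Let $\tilde\phi$ be the maximum of the floors and the revealed links of type $i$, and let $\tilde y=(\tilde u,\tilde x)$ be its proximal point at $y$. Let $\mathrm{clip}$ denote projection onto the box $\mathrm{conv}(\mathcal G)$. For each $c$ with $\|c-\mathrm{clip}(\tilde u)\|_\infty\le3\rho$, reveal the next vector of chain $(c,i)$, if there is one.

This rule reveals at most $7^p$ vectors. Their indices depend only on the query and the vectors already revealed. Let $\phi^+$ be the maximum of the floors and the links of type $i$ that are revealed after this step.

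**Lemma 6.4** (Queries are local). *If $y$ is blind before the query, the envelopes of $\phi_i$ and $\phi^+$ have the same value and gradient at $y$.*

*Proof.* The vector $\tilde x-x$ lies in the span of the revealed vectors. So at $\tilde y$, each unrevealed link exceeds its floor by at most $g(t+\tau+\theta)\le\rho^2/2$.

Let $E$ and $\tilde E$ be the proximal objectives of $\phi_i$ and $\tilde\phi$ at $y$. They are $L$-strongly convex and satisfy $\tilde E\le E$. Therefore
$$\tfrac L2\|\hat y-\tilde y\|^2\le\tilde E(\hat y)-\tilde E(\tilde y)\le E(\hat y)-\tilde E(\tilde y)\le E(\tilde y)-\tilde E(\tilde y)\le\rho^2/2.$$
Since $L\ge1$, it follows that $\|\hat u-\tilde u\|\le\rho$.

Every unrevealed $v$ satisfies $|\langle v,\hat x\rangle|\le\theta+g/L<\tau/2$. So among the unrevealed links of a chain, only the first can be active at $\hat y$. Suppose such a link of $c$ is active. Comparing it with each floor gives
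$$\|\hat u-c\|^2\le\|\hat u-c'\|^2+\rho^2\qquad\text{for all }c'\in\mathcal G.$$
Fix a coordinate $j$, and obtain $c'$ from $c$ by replacing $c_j$ with the grid value nearest to $\hat u_j$. If $\hat u_j$ lies in the range of the grid, then $|\hat u_j-c_j|^2\le5\rho^2/4$. Otherwise $c'_j=\mathrm{clip}(\hat u)_j$ and $|c_j-c_j'|\le\rho$. In both cases $|c_j-\mathrm{clip}(\hat u)_j|\le2\rho$. Hence $\|c-\mathrm{clip}(\tilde u)\|_\infty\le3\rho$, and the query reveals this link.

Thus $\phi^+$ includes every piece active at $\hat y$, so $\phi^+=\phi_i$ in a neighborhood of $\hat y$. By convexity, the two proximal problems have the same minimizer and value. ∎

*Proof of Lemma 6.2.* Consider an algorithm that makes at most $T\le MqK/(512\cdot7^p)$ queries. Run it against a simulated oracle that follows the revealing rule and answers with the envelope of $\phi^+$.

The simulated history depends only on the algorithm's coins and the revealed vectors. Conditional on this history, each unrevealed $v$ is uniform on the unit sphere of their orthogonal complement. For any $x$ in the unit ball that is determined by the history, Chebyshev's inequality gives
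$$\Pr[|\langle v,x\rangle|>\theta]\le\frac1{\theta^2(d-p-MqK)}.$$
Apply this to the $T$ queries and to the $M$ outputs for the weights $\lambda^c$. All of these points are blind with probability at least $9/10$, provided
$$d\ge p+MqK+10(T+M)MqK/\theta^2.$$
The right side is $\epsilon^{-O(k)}$. On this event, Lemma 6.4 and induction show that the real and simulated runs coincide.

At most $MqK/512$ vectors are revealed, so at most $Mq/512$ chains are complete. At least half of the $c\in\mathcal G$ therefore have at most $q/256$ complete chains. By Lemma 6.3, the output for each of these $\lambda^c$ has error at least $2\alpha$. The algorithm thus fails with probability at least $9/10$ on the random instance, and hence on some fixed instance. ∎
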